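\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\pf}[1]{\vspace{.05in}\par{\bf Proof of #1:}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}\par\vspace{.05in}}

\title{\LARGE \bf When and How Consensus with Limited Information\\ Can Be Reached over a Directed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the consensus problem with limited information, each agent receives only a fixed linear function of each neighbor's state. The network is well-configured if agreement on the transmitted quantities forces all states to be equal. Zhu, Lin, Liu and Morse asked for a distributed algorithm which reaches a consensus on every well-configured, strongly connected graph. This paper gives one, for a fixed graph with exact and synchronous transmissions. It is linear, uses no auxiliary variables, and converges exponentially fast to the exact average. An agent's gains depend only on a common clock and on the labels and matrices of its own links. A variant reaches a consensus whenever any deterministic algorithm that leaves consensus states at rest can do so. A linear time-invariant algorithm with this rest property, of any order, exists if and only if every group of $k$ agents measures at least $n(k-1)$ independent disagreements, where $n$ is the state dimension. In that case constant gains suffice. None of the results requires generic matrices.
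\end{abstract}

\section{Introduction}

Agents which exchange their whole states lose little when their links are one-way. Repeated local averaging leads to a consensus on any rooted graph \cite{moreau}, and with an auxiliary variable the agents can find their exact average on any strongly connected graph \cite{cai}. Matters are different when a link carries only part of a state. The receiver may then be the only agent able to see a disagreement which the sender has to help remove.

We study this situation in the model of Zhu, Lin, Liu and Morse \cite{zhu}. There are $m>1$ agents with labels in $\m=\{1,\ldots,m\}$ and states $x_i\in\R^n$, updated synchronously at times $t=0,1,2,\ldots$. A fixed directed graph $\N$ without self-arcs has an arc $(j,i)$ when $j$ belongs to the neighbor set $\mathcal N_i$. Along this arc, agent $i$ receives the noise-free signal $s_{ji}(t)=C_{ji}x_j(t)$. The matrix $C_{ji}$ is known at both ends, and arcs with $C_{ji}=0$ are deleted. The agents are in {\em local agreement} if $C_{ji}x_j=C_{ji}x_i$ on all arcs. The weighted graph $\bar\N$ is {\em well-configured} if this happens only when all states are equal.

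Convergent algorithms are given in \cite{zhu} for well-configured symmetric graphs and directed cycles; for related work on matrix weights see \cite{trinh,tran}. For other graphs the natural candidate is
\begin{equation}\label{eq:proj}
x_i(t+1)=x_i(t)+\frac{1}{d_i+1}\sum_{j\in\mathcal N_i}P_{ji}\big(x_j(t)-x_i(t)\big),
\end{equation}
where $d_i=|\mathcal N_i|$ and $P_{ji}$ is the orthogonal projection on the row space of $C_{ji}$. An example in \cite{zhu} shows that \eqref{eq:proj} can fail, and directed Laplacians with projection weights can even be unstable \cite{sun}. Two questions are left open in \cite{zhu}: on which graphs \eqref{eq:proj} works, and how to reach a consensus on an arbitrary well-configured, strongly connected graph.

Our main purpose is to answer the second question, and to determine when the answer can be time-invariant. All of our algorithms have the form
\begin{equation}\label{eq:gain}
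x_i(t+1)=x_i(t)+\sum_{j\in\mathcal N_i}G_{ji}(t)\big(s_{ji}(t)-C_{ji}x_i(t)\big).
\end{equation}
Our impossibility results apply to deterministic algorithms under which agents that start in consensus do not move. We call these {\em admissible}.

Theorem \ref{thm:main} gives a single rule for choosing the gains in \eqref{eq:gain} which yields exponentially fast convergence to the average on every well-configured, strongly connected graph. An agent uses only the time, its own label, and the labels and matrices of its incoming and outgoing arcs. It needs no bound on $m$. If the graph is known, a periodic version has a polynomial bound on its convergence time. Theorem \ref{thm:rooted} identifies all weighted directed graphs on which some admissible algorithm reaches a consensus, and gives one algorithm which does so on all of them. Theorem \ref{thm:static} characterizes, by a rank condition, when an admissible linear time-invariant algorithm exists, and shows that constant gains are then enough. The condition can fail on well-configured, strongly connected graphs. We also answer the first question for strongly connected graphs, read as a requirement on all well-configured weights (Corollary \ref{cor:cycle}).

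Several ideas come from earlier work. It is classical that controllers can signal through a plant \cite{kobayashi}, and that centrally designed time-varying feedback can remove fixed modes \cite{am}. Missing links are approximated by Lie brackets in \cite{ebenbauer}. Our reversal of a link is instead exact and locally designed. It borrows the states of other agents and then restores them, in the spirit of the register programs of \cite{benor}. Our rank condition is the fixed-mode test of \cite{ac} adapted to this problem, but fixed-mode theory \cite{wd} supplies dynamic compensators, not constant gains. Constant gains have been obtained from the diagonal scaling theorem of \cite{ff,ballantine}, which needs a chain of nonzero principal minors. Such a chain is a hypothesis in \cite{roy}, and is established for a class of generic planar formations in \cite{yu}. A recent sufficient condition for the gains of directed formations appears in \cite{theran}. The new step in Theorem \ref{thm:static} is that for relative measurements a single nonzero determinant always yields a whole chain.

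\section{Channels and Admissible Algorithms}

Both ends of an arc can apply the Gram--Schmidt process to the rows of $C_{ji}$, so we take these rows to be orthonormal. Then $P_{ji}=C_{ji}'C_{ji}$. If $C_{ji}$ has a $k$th row, we call the triple $e=(j,i,k)$ a {\em channel}, with tail $\tl(e)=j$ and head $\hd(e)=i$, and write $c_e'$ for that row. With $x\in\R^{mn}$ the stacked state, the {\em residual} of $e$ is
$$r_e(x)=c_e'(x_j-x_i).$$
The head of $e$ can compute this number. In a step of \eqref{eq:gain}, each agent adds to its state a combination of its residuals with vector coefficients.

Let $\Z$ be the subspace of local agreement, on which all residuals vanish. It contains the consensus states $\mathbf 1\otimes v$, $v\in\R^n$, and contains nothing else just when $\bar\N$ is well-configured. Let $\e_i$ be the $i$th unit vector of $\R^m$ and put
$$a_e=\tfrac12(\e_{\tl(e)}-\e_{\hd(e)})\otimes c_e,\qquad L=4\sum_e a_ea_e'.$$
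Then $r_e(x)=2a_e'x$ and $\ker L=\Z$. The matrix $L$ is the matrix-weighted Laplacian of the graph with directions ignored.

By an {\em algorithm} we mean any family of rules which determine $x_i(t+1)$ from $t$, $x_i(0)$, and the signals received by agent $i$ up to time $t$. The rules may be nonlinear and may be designed with full knowledge of $\bar\N$. An algorithm is {\em admissible} if $x(t)=x(0)$ for all $t$ whenever $x(0)$ is a consensus state. Some such requirement is needed to exclude rules like $x_i(1)=0$. Every algorithm of the form \eqref{eq:gain}, and hence every algorithm in \cite{zhu}, is admissible. An algorithm {\em reaches local agreement}, or {\em reaches a consensus}, if from every initial state $x(t)$ converges to a point of $\Z$, or to a consensus state, respectively.

\section{Algorithms for Strongly Connected Graphs}\label{sec:strong}

If both ends of a channel $e$ knew its residual, they could carry out the update
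\begin{equation}\label{eq:gossip}
x\mapsto (I-a_ea_e')x,
\end{equation}
in which the head moves by $c_er_e/4$ and the tail by $-c_er_e/4$. We will produce exactly this update using a directed cycle through $e$. The channels on the cycle may be unrelated to each other. For instance, they may be mutually orthogonal.

\subsection{The Algorithm}

A {\em route} of length $\ell\ge2$ consists of distinct positive integers $i_1,\ldots,i_\ell$ and positive integers $k_1,\ldots,k_\ell$. Put $e_p=(i_{p-1},i_p,k_p)$, with indices read modulo $\ell$. These triples need not be channels, and the $i_p$ need not be labels of agents. The route is {\em intact} if every $e_p$ is a channel, and in that case $e_1$ is its {\em target}.

Agent $i_p$ {\em takes part} in the route if both $e_p$ and $e_{p+1}$ are channels, which it can check by itself. For such an agent, abbreviate $c_{e_p}$ to $c_p$ and $c_{e_{p+1}}$ to $c_{p+1}$, and let $S_p(u)$ denote the move
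$$x_{i_p}\leftarrow x_{i_p}+u\,r_{e_p}(x).$$
With $\kappa=2^{-1/\ell}$, define
$$u_p=\kappa\,c_{p+1},\qquad \hat u_p=-\frac{u_p}{1-c_p'u_p}.$$
Since $|c_p'u_p|\le\kappa<1$, both vectors are defined, and their norms are at most $\kappa/(1-\kappa)<2\ell$.

The {\em routine} of the route has four phases. Agents which do not take part stay still, and their time steps elapse unused.
\begin{enumerate}
\item Execute $S_1(c_1/2)$.
\item Execute $S_1(u_1)$ and all $S_p(\hat u_p)$, $2\le p\le\ell-1$, in one time step. Then execute $S_2(u_2),\ldots,S_{\ell-1}(u_{\ell-1})$ in successive steps.
\item Execute all $S_p(\hat u_p)$, $1\le p\le\ell$, in one time step. Then execute $S_2(u_2),\ldots,S_\ell(u_\ell)$ in successive steps.
\item Execute $S_1(-c_1)$.
\end{enumerate}
The routine lasts $2\ell+1$ steps, each of the form \eqref{eq:gain}.

Routines are run one after another according to a schedule. List all routes as $R_0,R_1,\ldots$ in order of increasing weight $\sum_p(i_p+k_p)$, breaking ties lexicographically. In the {\em universal schedule}, the $\tau$th routine is that of $R_k$, where $2^k$ is the largest power of two dividing $\tau$. This schedule does not depend on the network in any way.

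If $\N$ is strongly connected and its channels are known, one can choose for each channel an intact route with that target, and repeat this finite list periodically. We call this a {\em cyclic schedule}. Here too, each agent uses only the matrices on its own arcs.

Let $q$ be the number of channels, $\Delta$ the largest number of channels incident with one agent, and $\mu$ the smallest positive eigenvalue of $L$.

\vspace{.05in}
\begin{theorem}\label{thm:main}
Let $\N$ be strongly connected. Under the universal schedule or a cyclic schedule, $x(t)$ converges exponentially fast to the orthogonal projection $x^*$ of $x(0)$ on $\Z$. In particular, if $\bar\N$ is well-configured, every $x_i(t)$ converges to $\frac1m\sum_jx_j(0)$. A cyclic schedule has period $T\le(2m+1)q$, and for all $k\ge0$,
\begin{equation}\label{eq:rate}
\|x(kT)-x^*\|^2\le\Big(1-\frac{\mu}{4\Delta^2}\Big)^k\|x(0)-x^*\|^2 .
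\end{equation}
\end{theorem}
\vspace{.05in}

Thus a cyclic schedule reduces the error by a factor $\epsilon\le1/2$ in $O(mq\Delta^2\mu^{-1}\log(1/\epsilon))$ steps. The entries of the $C_{ji}$ affect this bound only through $\mu$, which also governs gradient descent with two-way links. No polynomial bound is claimed for the universal schedule.

\subsection{Analysis}

The first of three lemmas shows that an agent without memory can respond to a {\em change} in a neighbor's state.

\vspace{.05in}
\begin{lemma}\label{lem:diff}
Let $e$ be a channel, let $c_e'u\ne1$, and put $\hat u=-u/(1-c_e'u)$. Suppose that $\hd(e)$ moves by $\hat u\,r_e(x(t_1))$ at time $t_1$ and by $u\,r_e(x(t_2))$ at time $t_2>t_1$, and that its moves in between sum to zero. Then its net displacement is $u\,c_e'\delta$, where $\delta=x_{\tl(e)}(t_2)-x_{\tl(e)}(t_1)$.
\end{lemma}

\pf{Lemma \ref{lem:diff}}
With $r=r_e(x(t_1))$,
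$$r_e(x(t_2))=r-c_e'\hat u\,r+c_e'\delta=\frac{r}{1-c_e'u}+c_e'\delta .$$
The move at time $t_2$ is therefore $-\hat ur+u\,c_e'\delta$.
\done

\begin{lemma}\label{lem:routine}
The net effect of the routine of an intact route with target $e$ is \eqref{eq:gossip}. The net effect of the routine of any other route is the identity.
\end{lemma}

\pf{Lemma \ref{lem:routine}}
Consider phase 2 or phase 3, and an agent $i_p$, $p\ge2$, which executes moves in it. All moves of $i_{p-1}$ in that phase precede the second move of $i_p$. By Lemma \ref{lem:diff}, the net displacement of $i_p$ over the phase is $\kappa c_{p+1}c_p'$ times that of $i_{p-1}$. If $i_1$ does not take part, it follows by induction on $p$ that no agent is displaced.

Suppose that $i_1$ takes part, and let $r$ be the initial residual of $e_1$. Phase 1 changes this residual to $r/2$, so in phase 2 agent $i_1$ moves by $\kappa c_2r/2$. By induction, for $p\le\ell-1$ the net displacement of $i_p$ over phase 2 is $\kappa^pc_{p+1}r/2$ if $i_1,\ldots,i_p$ all take part, and is zero otherwise.

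When phase 3 begins, $i_\ell$ has not yet moved, so the residual of $e_1$ is $(1-c_1'u_1)r/2$. Hence $i_1$ moves by $-\kappa c_2r/2$. The same induction applies with the opposite sign, and now extends to $p=\ell$. Over phases 2 and 3 together, therefore, $i_1,\ldots,i_{\ell-1}$ are not displaced. Agent $i_\ell$ is displaced by
$$\delta=-\kappa^\ell c_1r/2=-c_1r/4$$
if the route is intact, and by $\delta=0$ otherwise.

Finally, apply Lemma \ref{lem:diff} to phases 1 and 4, with $u=-c_1$ and $\hat u=c_1/2$. The net displacement of $i_1$ is $-c_1c_1'\delta=-\delta$.
\done

No agent has to find out whether a route is intact, and this is what makes a universal schedule possible. The next lemma is a standard type of estimate for successive projections.

\vspace{.05in}
\begin{lemma}\label{lem:product}
Let $f_1,\ldots,f_N$ be a list of channels in which each agent is incident with at most $b\ge1$ terms. If $y_s=(I-a_{f_s}a_{f_s}')y_{s-1}$ for $1\le s\le N$, then
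$$\|y_0\|^2-\|y_N\|^2\ge\frac1{b^2}\sum_{s=1}^N(a_{f_s}'y_0)^2 .$$
\end{lemma}

\pf{Lemma \ref{lem:product}}
Put $\sigma_s=a_{f_s}'y_{s-1}$. Since $\|a_{f_s}\|^2=1/2$, step $s$ lowers the squared norm by $\frac32\sigma_s^2\ge\sigma_s^2$. Moreover,
$$a_{f_s}'y_0=\sigma_s+\sum_{h<s}(a_{f_s}'a_{f_h})\sigma_h .$$
Here $|a_{f_s}'a_{f_h}|$ is at most a quarter of the number of common endpoints of $f_s$ and $f_h$. The coefficient matrix of this triangular system thus has absolute row and column sums at most $1+(b-1)/2\le b$. Its $2$-norm is at most $b$, and the inequality follows.
\done

\pf{Theorem \ref{thm:main}}
Every step fixes $\Z$ pointwise, and every map \eqref{eq:gossip} preserves $\Z^\perp$. For $y\in\Z^\perp$,
\begin{equation}\label{eq:gap}
\sum_e(a_e'y)^2=\tfrac14\,y'Ly\ge\tfrac{\mu}{4}\|y\|^2 .
\end{equation}
By strong connectedness, each channel is the target of an intact route, whose length is at most $m$. This gives the bound on $T$. Lemmas \ref{lem:routine} and \ref{lem:product}, with $b=\Delta$, and \eqref{eq:gap} give \eqref{eq:rate}. Exponential convergence at all times follows by periodicity.

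Now consider the universal schedule. The route $R_k$ occurs among any $2^{k+1}$ consecutive routines. Hence there is an $N$ such that every channel is a target within any $N$ consecutive routines. By the same argument with $b=N$, each such block multiplies $\|x-x^*\|^2$ by at most $1-\mu/(4N^2)$. No complete routine increases the error. So the error after $\tau$ routines decays geometrically in $\tau$.

It remains to pass from routines to time steps. The least weight of a route is $5$ and every larger integer is a weight, so $R_k$ has weight at most $k+5$. A route of length $\ell$ has weight at least $2\ell+1$. The first $\tau$ routines therefore last at most
$$\sum_{k\ge0}\tau2^{-k}(k+5)=12\tau$$
steps. During the $\tau$th routine each agent makes at most four moves, with gains that are $O(\tau)$. For a fixed network, any part of this routine thus has a transition matrix whose norm is bounded by a polynomial in $\tau$. Convergence is therefore exponential in $t$.
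\done

\section{Algorithms for Rooted Graphs}

Without strong connectedness, well-configuration is no longer enough, since some agents cannot be influenced by others. Call a nonempty set of agents {\em closed} if it contains all neighbors of its members.

The {\em staged algorithm} proceeds in stages $k=1,2,\ldots$. Stage $k$ consists of the first $k$ routines of the universal schedule, followed by one step of \eqref{eq:proj}. This algorithm has the form \eqref{eq:gain} and uses the same local data as before.

\vspace{.05in}
\begin{theorem}\label{thm:rooted}
For any weighted directed graph $\bar\N$, the following are equivalent.
\begin{enumerate}
\item Some admissible algorithm reaches a consensus.
\item Every closed set induces a well-configured subgraph.
\item The staged algorithm reaches a consensus.
\item For some periodic gains, \eqref{eq:gain} reaches a consensus exponentially fast.
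\end{enumerate}
\end{theorem}

\pf{Theorem \ref{thm:rooted}}
Each of 3) and 4) implies 1).

Suppose that 2) fails for a closed set $\cS$, and start its agents in local agreement but not in consensus. As long as none of them has moved, each $i\in\cS$ receives the signals $C_{ji}x_i(0)$. It would receive the same signals if the whole network had started at $\mathbf 1\otimes x_i(0)$, so under an admissible algorithm it does not move. By induction, no agent in $\cS$ ever moves. Thus 1) implies 2).

Assume 2). Let $\Pi$ be the orthogonal projection on the subspace where the residuals of all channels inside strongly connected components vanish. It is block diagonal, with a block $\Pi_\cS$ for each component $\cS$. These channels are exactly the targets of intact routes. The block argument in the proof of Theorem \ref{thm:main}, applied to them, shows that the transition matrix $Q_k$ of the first $k$ routines tends to $\Pi$. If $U$ is the matrix of \eqref{eq:proj}, the transition matrix $UQ_k$ of stage $k$ tends to $U\Pi$.

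The matrix $U\Pi$ has the same characteristic polynomial as $\Pi U\Pi$. On the image of $\Pi$, only arcs between different components contribute to \eqref{eq:proj}. In a topological order of the components, $\Pi U\Pi$ is therefore block triangular with diagonal blocks $\Pi_\cS(I-D_\cS)\Pi_\cS$, where
$$D_\cS={\rm blockdiag}\Big\{\frac1{d_i+1}\sum_{j\in\mathcal N_i\setminus\cS}P_{ji}\;:\;i\in\cS\Big\}.$$
These blocks are symmetric, with eigenvalues in $[0,1]$.

Only one component is closed, since the union of two would violate 2). Its block is the projection on its consensus states, which has rank $n$. For any other component $\cS$, a vector fixed by the block lies in the image of $\Pi_\cS$ and in $\ker D_\cS$. Extend it by zero to the closed set of all agents from which $\cS$ is reachable. This gives a local agreement on a closed set strictly larger than $\cS$, so the vector is zero by 2). Hence $U\Pi$ has exactly $n$ eigenvalues at one, and its other eigenvalues lie in $[0,1)$.

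All of these matrices fix the consensus states. On the quotient by these states, $U\Pi$ is a strict contraction in a suitable norm. So there are $\lambda<1$ and $k_0$ such that $UQ_k$ contracts the quotient by a factor $\lambda$ for all $k\ge k_0$. The distance $\delta_k$ from consensus at the start of stage $k$ thus decays geometrically. As in the proof of Theorem \ref{thm:main}, the displacement at any time in stage $k$ is at most $\delta_k$ times a polynomial in $k$. These bounds are summable, which proves 3). Repeating stage $k_0$ forever proves 4).
\done

\section{Time-Invariant Algorithms}

Let $s_i$ be the stacked vector of signals received by agent $i$. An algorithm is {\em linear time-invariant} if there are matrix sequences $A_i$ and $N_i$ such that
\begin{equation}\label{eq:lti}
x_i(t)=A_i(t)x_i(0)+\sum_{\tau=0}^{t-1}N_i(t-\tau)s_i(\tau),\quad i\in\m .
\end{equation}
This covers all linear recursions with constant coefficients and any number of auxiliary variables, initialized as linear functions of the agent's own state.

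\subsection{A Rank Condition}

For $\T\subset\m$, let $\rho(\T)$ be the dimension of the span of the linear functions $r_e$ with $\hd(e)\in\T$. Let $\Z_\T$ be the image of $\Z$ under $x\mapsto(x_i)_{i\in\T}$.

\vspace{.05in}
\begin{theorem}\label{thm:static}
For any weighted directed graph $\bar\N$, the following are equivalent.
\begin{enumerate}
\item Some admissible linear time-invariant algorithm reaches local agreement.
\item For every $\T\subset\m$,
\begin{equation}\label{eq:rank}
\rho(\T)+\dim\Z_\T\ge n|\T| .
\end{equation}
\item For some constant gains, \eqref{eq:gain} reaches local agreement exponentially fast.
\end{enumerate}
The equivalence also holds with ``a consensus'' in place of ``local agreement'' and with \eqref{eq:rank} replaced by
\begin{equation}\label{eq:rank2}
\rho(\T)\ge n(|\T|-1).
\end{equation}
\end{theorem}
\vspace{.05in}

Memory does help in general networks of integrators. If two scalar integrators each measure only the other's state, there is no fixed mode, so dynamic compensators can stabilize them \cite{wd}. With constant gains, their update matrix has trace two and is never stable. The proof must therefore use the fact that each residual compares two agents.

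Let $\F$ be a set of channels, and attach a variable vector $u_e\in\R^n$ to each $e\in\F$. Let $\Phi$ be the matrix of the map $x\mapsto(r_e(x))_{e\in\F}$, and let $B$ have the columns $\e_{\hd(e)}\otimes u_e$, $e\in\F$. Put $M_\F=\Phi B$. Call $\F$ {\em regular} if $\det M_\F$ is not the zero polynomial in the $u_e$. The empty set is regular.

\vspace{.05in}
\begin{lemma}\label{lem:chain}
Every nonempty regular set $\F$ contains a channel $e$ for which $\F\setminus\{e\}$ is regular.
\end{lemma}

\pf{Lemma \ref{lem:chain}}
Discard the agents not incident with $\F$; this does not change $M=M_\F$. Define the matrices of rational functions
$$H=BM^{-1},\qquad X=I-H\Phi .$$
Write $H_{ie}$ for the $n\times1$ blocks of $H$ and $X_{ik}$ for the $n\times n$ blocks of $X$. In this proof, ``nonzero'' means not identically zero. Since $\Phi$ annihilates consensus states, we have
\begin{equation}\label{eq:ids}
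\Phi H=I,\quad \Phi X=0,\quad HM=B,\quad \sum_lX_{kl}=I .
\end{equation}
Also,
\begin{equation}\label{eq:H}
H_{ke}=\sum_{f:\,\hd(f)=k}u_f\,(M^{-1})_{fe}.
\end{equation}

It suffices to find $e$ with $H_{\hd(e),e}\neq0$. Indeed, \eqref{eq:H} then gives an $f$ with the same head as $e$ and $(M^{-1})_{fe}\ne0$. The minor of $M$ without row $e$ and column $f$ is thus nonzero. After the variables $u_e$ and $u_f$ are interchanged, this minor is $\pm\det M_{\F\setminus\{e\}}$. So suppose, for a contradiction, that
\begin{equation}\label{eq:stuck}
H_{\hd(e),e}=0\quad\text{for all }e\in\F .
\end{equation}

We draw two consequences. First, the diagonal entries of $\Phi H=I$ give $c_e'H_{\tl(e),e}=1$, so $H_{\tl(e),e}\ne0$ for every $e$. Second, every agent is the tail of a channel in $\F$. For otherwise some agent $k$ is the head of a channel $f$ and the tail of none. Then $M_{ef}=0$ unless $\hd(e)=k$, and \eqref{eq:ids} and \eqref{eq:stuck} give $u_f=\sum_eH_{ke}M_{ef}=0$, which is false.

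Let $\mathbb D$ be the directed graph on the agents with an arc from $k$ to $i$ whenever $X_{ik}\ne0$. We claim that
\begin{equation}\label{eq:spread}
H_{ke}\ne0\ \text{ and }\ X_{ik}\ne0\quad\Longrightarrow\quad H_{ie}\ne0 .
\end{equation}
By \eqref{eq:H}, there is an $f$ with head $k$ and $(M^{-1})_{fe}\ne0$. Choose a constant vector $v$ with $X_{ik}v\ne0$, and let $\partial$ denote differentiation with respect to $u_f$ in the direction $v$. Then
$$\partial H=(\partial B)M^{-1}-H\Phi(\partial B)M^{-1}=X(\partial B)M^{-1}.$$
Hence $\partial H_{ie}=X_{ik}v\,(M^{-1})_{fe}\ne0$, which proves \eqref{eq:spread}.

Now take an agent $k$ in a strongly connected component of $\mathbb D$ which no arc enters from outside. Take $e\in\F$ with tail $k$, and let $i$ be its head. By \eqref{eq:ids}, $c_e'X_{il}=c_e'X_{kl}$ for all $l$, and $\sum_lc_e'X_{kl}=c_e'\ne0$. So some agent $l$ has arcs in $\mathbb D$ to both $k$ and $i$. By the choice of $k$, agent $l$ is reachable from $k$, and therefore so is $i$. Starting from $H_{ke}\ne0$ and applying \eqref{eq:spread} along a path from $k$ to $i$, we get $H_{ie}\ne0$. This contradicts \eqref{eq:stuck}.
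\done

We also use two classical results. The first is the theorem of \cite{ff,ballantine}, after a change of column signs and a scaling. The second is Edmonds' matroid intersection theorem \cite[Ch.~41]{schrijver}.

\vspace{.05in}
\begin{lemma}\label{lem:ff}
If all leading principal minors of a real square matrix $M$ are nonzero, there is a real diagonal matrix $D$ such that all eigenvalues of $MD$ lie in $(0,1)$.
\end{lemma}

\vspace{.05in}
\begin{lemma}\label{lem:matroid}
For two matroids on a finite set $\mathcal E$ with rank functions $\varrho_1,\varrho_2$, the largest size of a common independent set is $\min_{\mathcal A\subset\mathcal E}\big(\varrho_1(\mathcal A)+\varrho_2(\mathcal E\setminus\mathcal A)\big)$.
\end{lemma}

\pf{Theorem \ref{thm:static}}
Clearly 3) implies 1).

Assume 1). Write $s_i=C_ix_i+Y_ix$, where $C_i$ stacks the matrices $C_{ji}$, $j\in\mathcal N_i$, and $Y_ix$ stacks the residuals of agent $i$. For a sequence $f(t)$, let $\tilde f=\sum_tf(t)\zeta^t$ be its formal power series; we set $N_i(0)=0$. Admissibility and \eqref{eq:lti} give $(1-\zeta)\tilde A_i=I-\tilde N_iC_i$, which is an invertible series. Substituting this into \eqref{eq:lti} yields
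$$(1-\zeta)\tilde x_i-x_i(0)=(I-\tilde N_iC_i)^{-1}\tilde N_iY_i\,(1-\zeta)\tilde x .$$
Let $x(t)=\Psi(t)x(0)$ and $W=(1-\zeta)\tilde\Psi$. The identity shows that the block rows of $W-I$ indexed by $\T$ factor through the stacked matrix $(Y_i)_{i\in\T}$, whose rank is $\rho(\T)$. Their minors of order $\rho(\T)+1$ therefore vanish.

By assumption, $\Psi(t)$ has a limit $\Psi_\infty$ with columns in $\Z$. So $W(\zeta)$ converges for $|\zeta|<1$, and tends to $\Psi_\infty$ as $\zeta\uparrow1$ by Abel's theorem. Let $V$ be the principal block of $\Psi_\infty$ indexed by $\T$. Passing to the limit in the minors gives $\rank(I-V)\le\rho(\T)$, while $\rank V\le\dim\Z_\T$. Since $(I-V)+V$ has rank $n|\T|$, we obtain \eqref{eq:rank}.

Assume 2), and put $\nu=mn-\dim\Z$. Let $\mathcal E$ be the set of pairs $(e,v)$, where $e$ is a channel and $v$ is a unit coordinate vector of $\R^n$. Define two matroids on $\mathcal E$ by representing $(e,v)$ by $r_e$ in the first, and by $\e_{\hd(e)}\otimes v$ modulo $\Z$ in the second. Given $\mathcal A\subset\mathcal E$, let $\T$ be the set of agents all of whose incoming channels occur in pairs of $\mathcal A$. Then $\varrho_1(\mathcal A)\ge\rho(\T)$. Each agent outside $\T$ has an incoming channel whose $n$ pairs all lie outside $\mathcal A$. The states supported outside $\T$, together with $\Z$, span a space of dimension $n(m-|\T|)+\dim\Z_\T$. Hence
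$$\varrho_2(\mathcal E\setminus\mathcal A)\ge\nu-n|\T|+\dim\Z_\T .$$
By \eqref{eq:rank} and Lemma \ref{lem:matroid}, there is a common independent set of $\nu$ pairs. Their channels form a set $\F$ of size $\nu$ with $\ker\Phi=\Z$. Taking their vectors as the $u_e$ makes the columns of $B$ independent modulo $\Z$. Thus $\F$ is regular.

By repeated use of Lemma \ref{lem:chain}, order $\F$ so that every initial segment is regular. The leading principal minors of $M_\F$ are then nonzero polynomials. Choose real vectors $u_e$ at which none of them vanishes, and take $D$ from Lemma \ref{lem:ff}. The iteration
$$x(t+1)=x(t)-BD\Phi x(t)$$
has the form \eqref{eq:gain} with constant gains, and
$$\Phi x(t+1)=(I-M_\F D)\Phi x(t).$$
So $\Phi x(t)$ and the increments of $x(t)$ decay exponentially, and $x(t)$ converges exponentially fast to a point of $\ker\Phi=\Z$. This proves 3).

For the last assertion, each of the three modified statements implies that $\bar\N$ is well-configured. For 1) and 3) this follows from Theorem \ref{thm:rooted}, and for 2) from the case $\T=\m$. Local agreement then coincides with consensus, and $\dim\Z_\T=n$ for nonempty $\T$.
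\done

The proof shows that the conditions \eqref{eq:rank} all hold just when the two matroids have a common independent set of size $\nu$. For rational data they can thus be tested in polynomial time by matroid intersection, using the original rows of the $C_{ji}$.

\subsection{Graphical Conditions}

The next example shows that neither the clock nor the labels can be removed from Theorem \ref{thm:main}.

\vspace{.05in}
\begin{example}
Let $m=n=3$. Agent 1 sends its first coordinate to agents 2 and 3, and each of them sends its last two coordinates to agent 1. The graph is strongly connected and well-configured, and every $C_{ji}$ has a nonzero kernel. Since $\rho(\{2,3\})=2<3$, no admissible linear time-invariant algorithm reaches a consensus.

Moreover, agents 2 and 3 have the same local data apart from their labels. If they use the same gains in \eqref{eq:gain} and start with equal first coordinates, then $x_2-x_3$ never changes.
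\hfill$\Box$
\end{example}
\vspace{.05in}

In fact, the directed cycles treated in \cite{zhu} are the only strongly connected graphs on which the rank obstruction never occurs.

\vspace{.05in}
\begin{corollary}\label{cor:cycle}
Let $\N$ be strongly connected and $n\ge2$. Algorithm \eqref{eq:proj} reaches a consensus for every well-configured choice of nonzero weights if and only if $\N$ is a directed cycle. If $\N$ is not a directed cycle and $n\ge m$, then for one such choice no admissible linear time-invariant algorithm reaches a consensus.
\end{corollary}

\pf{Corollary \ref{cor:cycle}}
Convergence of \eqref{eq:proj} on well-configured directed cycles is \cite[Theorem 7]{zhu}. Any other strongly connected graph has two arcs with a common head. Extend them to a set of $m-1$ arcs forming a tree when directions are ignored. Let the tree arcs carry the whole state and all other arcs the first coordinate. This choice is well-configured. The tree arcs have at most $m-2$ distinct heads, so there is a set $\T$ of two agents which receive only first coordinates. Under \eqref{eq:proj} their second coordinates never change. Also $\rho(\T)\le m-1$, which violates \eqref{eq:rank2} when $n\ge m$.
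\done

Theorem \ref{thm:static} also settles the design problem in which the signal on each arc $(j,i)$ may have at most $b_{ji}$ entries, and arcs may be left unused.

\vspace{.05in}
\begin{corollary}\label{cor:trees}
There are matrices with $\rank C_{ji}\le b_{ji}$ for which an admissible linear time-invariant algorithm reaches a consensus if and only if $\N$ has $n$ directed spanning trees, with arbitrary roots, which together use each arc $(j,i)$ at most $b_{ji}$ times.
\end{corollary}

\pf{Corollary \ref{cor:trees}}
Given the trees, send the $k$th coordinate along the $k$th tree and let each agent copy it from its parent.

Conversely, take the set $\F$ from the proof of Theorem \ref{thm:static}. It has $n(m-1)$ channels. Since the columns of $B$ are independent, each agent $i$ is the head of $h_i\le n$ of them. Since the residuals are independent, at most $n(|\cS|-1)$ of them have both ends in any nonempty set $\cS$. Regard the channels as parallel arcs, and add a vertex $0$ with $n-h_i$ arcs to each $i$. Every nonempty $\cS\subset\m$ is now entered by at least $n$ arcs. By Edmonds' disjoint arborescence theorem \cite[Ch.~53]{schrijver}, this implies that there are $n$ arc-disjoint directed spanning trees rooted at $0$. Exactly $n$ arcs leave $0$, so each tree uses one. Deleting $0$ gives the required trees.
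\done

\section{Conclusion}

For synchronous, labeled agents on a fixed strongly connected graph, well-configuration is all that is needed to compute the exact average from limited information. On a general directed graph, an admissible algorithm can reach a consensus just when every closed set is well-configured. Admissible linear time-invariant algorithms need the stronger condition \eqref{eq:rank2}, and memory does not enlarge the class of networks they can handle. Since Theorem \ref{thm:static} allows any subspace $\Z$, it also applies to the linearization of a directed distance formation at a target $p$, where $C_{ji}=(p_j-p_i)'$, in any dimension and without genericity.

Three limitations suggest further work. The routines rely on exact cancellations, and we have not treated noise, asynchrony or changing graphs. The universal schedule can be extremely slow, and we do not know whether a polynomial convergence time is possible for \eqref{eq:gain} without knowledge of the graph. Finally, the constant gains of Theorem \ref{thm:static} are designed centrally and come with no explicit rate.

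\begin{thebibliography}{99}

\bibitem{moreau}
L. Moreau. Stability of multiagent systems with time-dependent communication links. {\em IEEE Transactions on Automatic Control}, 50(2), 2005.

\bibitem{cai}
K. Cai and H. Ishii. Average consensus on general strongly connected digraphs. {\em Automatica}, 48(11), 2012.

\bibitem{zhu}
J. Zhu, Y. Lin, J. Liu, and A.S. Morse. Reaching a consensus with limited information. arXiv:2204.00199, 2022.

\bibitem{trinh}
M.H. Trinh, C.V. Nguyen, Y.-H. Lim, and H.-S. Ahn. Matrix-weighted consensus and its applications. {\em Automatica}, 89, 2018.

\bibitem{tran}
Q.V. Tran, M.H. Trinh, and H.-S. Ahn. Discrete-time matrix-weighted consensus. arXiv:2006.15530, 2020.

\bibitem{sun}
Z. Sun, S. Zhao, and D. Zelazo. Characterizing bearing equivalence in directed graphs. arXiv:2303.05576, 2023.

\bibitem{kobayashi}
H. Kobayashi, H. Hanafusa, and T. Yoshikawa. Controllability under decentralized information structure. {\em IEEE Transactions on Automatic Control}, 23(2), 1978.

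\bibitem{am}
B.D.O. Anderson and J.B. Moore. Time-varying feedback laws for decentralized control. {\em IEEE Transactions on Automatic Control}, 26(5), 1981.

\bibitem{ebenbauer}
C. Ebenbauer, S. Michalowsky, V. Grushkovskaya, and B. Gharesifard. Distributed optimization over directed graphs with the help of Lie brackets. In {\em Proceedings of the 20th IFAC World Congress}, 2017.

\bibitem{benor}
M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. {\em SIAM Journal on Computing}, 21(1), 1992.

\bibitem{ac}
B.D.O. Anderson and D.J. Clements. Algebraic characterization of fixed modes in decentralized control. {\em Automatica}, 17(5), 1981.

\bibitem{wd}
S.-H. Wang and E.J. Davison. On the stabilization of decentralized control systems. {\em IEEE Transactions on Automatic Control}, 18(5), 1973.

\bibitem{ff}
M.E. Fisher and A.T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. {\em Proceedings of the Cambridge Philosophical Society}, 54, 1958.

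\bibitem{ballantine}
C.S. Ballantine. Stabilization by a diagonal matrix. {\em Proceedings of the American Mathematical Society}, 25, 1970.

\bibitem{roy}
S. Roy, A. Saberi, and K. Herlugson. A control-theoretic perspective on the design of distributed agreement protocols. {\em International Journal of Robust and Nonlinear Control}, 17, 2007.

\bibitem{yu}
C. Yu, B.D.O. Anderson, S. Dasgupta, and B. Fidan. Control of minimally persistent formations in the plane. {\em SIAM Journal on Control and Optimization}, 48(1), 2009.

\bibitem{theran}
L. Theran, D. Zelazo, S. Dewar, and B. Schulze. Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing. arXiv:2609.13423, 2026.

\bibitem{schrijver}
A. Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\end{document}
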